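# On Higher-Rank Dual Solutions of LMIs with Static O'Shea-Zames-Falb Multipliers: A Square-Root Law for Quadratic Gain Certificates of Strictly Proper Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a stable, strictly proper plant in feedback with $m$ copies of a scalar nonlinearity, and the linear matrix inequality (LMI) given by static O'Shea-Zames-Falb multipliers for slopes in $[0,1]$. A rank-one solution of the dual LMI is known to yield a destabilizing nonlinearity. We ask how far the slope interval must be widened before a dual solution of arbitrary rank excludes every quadratic certificate. We prove that it excludes a common quadratic storage function with $L_2$ gain $\gamma\ge1$ for slopes in $[-K,K]$, where $K=O(\sqrt m\log^2(2m\gamma))$, whatever the plant order. Four fixed sinusoidal nonlinearities suffice for this. Explicit systems show that $K$ of order $\sqrt m/\log^2m$ is necessary already for some $\gamma=O(\log m)$. Without a gain bound the square-root law fails: for large $m$, the required $K$ lies between $m^{1/2+\delta}$ and $30m(m+1)$, where $\delta>0$ is an absolute constant. The same orders hold for odd nonlinearities.

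## I. Introduction

Feedback systems that contain neural networks apply one scalar activation function in many channels. In the framework of integral quadratic constraints (IQCs) [3], this repetition is exploited by static O'Shea-Zames-Falb (OZF) multipliers [4]–[6], which lead to an LMI test for absolute stability. It is therefore important to know how reliable the test remains when the number $m$ of channels is large.

Gyotoku et al. [1] studied the dual of this LMI for the slope interval $[0,1]$; see [2] for discrete time. From a dual solution of rank one they extracted a destabilizing nonlinearity and a nonzero equilibrium. Their result is silent about higher ranks. For independent gains in the $m$ channels of a strictly proper plant, there is a quantitative substitute for the rank condition. By the matrix cube theorem of Ben-Tal and Nemirovski [7], if diagonal multipliers fail, then no common quadratic Lyapunov function exists once the gain interval is stretched by $\pi/2$ about its midpoint. What replaces $\pi/2$ for a repeated nonlinearity?

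For stable, strictly proper plants we obtain the following answers.

1. A dual solution of any rank excludes a common quadratic storage function with gain $\gamma\ge1$ for the four nonlinearities $\pm K\sin$ and $\pm K(1-\cos)$, where $K=O(\sqrt m\log^2(2m\gamma))$.
2. The exponent $1/2$ is exact for gains between a constant multiple of $\log m$ and $\exp(m^{o(1)})$, even if all nonlinearities with slopes in $[-K,K]$ are used.
3. Without a gain bound, $K=30m(m+1)$ suffices, but $K=m^{1/2+o(1)}$ does not.
4. For large $m$, a dual solution of rank two is compatible with absolute stability for slopes of order $\sqrt m$.

The upper bounds exclude quadratic certificates. We obtain actual instability only for dual solutions that satisfy a stationarity condition (Theorem 2).

We finally relate these results to the closest work on exactness. In discrete time, Kharitenko and Scherer [8] showed that the OZF test becomes exact when the nonlinearity is allowed to be vector-valued. We borrow their reading of a dual solution as vector-valued data, but our conclusions concern the scalar nonlinearity. Kharitenko [9] recently showed that full-block multipliers are strictly stronger than OZF multipliers, with a discrete-time example in which the certified slope grows by about 17%. The present results give unbounded gaps for repeated nonlinearities, together with upper bounds that apply to every class of static multipliers. Our key estimate, Lemma 2, is akin to inequalities comparing transport-type distances with their one-dimensional projections [10], [11], although it does not use them.

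*Notation:* We write $\mathrm{He}\{A\}=A+A^T$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. The set $\mathrm{slope}[\mu,\nu]$ consists of all $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$ and difference quotients in $[\mu,\nu]$. The map $\Phi=\mathrm{diag}_m(\phi)$ applies $\phi$ to each of $m$ coordinates. The symbols $\lesssim$ and $\gtrsim$ hide absolute positive constants. When $\xi$ and $\xi'$ are random, they are independent standard Gaussian vectors.

## II. Quadratic Certificates and Static O'Shea-Zames-Falb Multipliers

### A. Quadratic Certificates

We consider the feedback system
$$\Sigma:\quad \dot x=Ax+Bw,\qquad z=Cx,\qquad w=\Phi(z),\qquad \Phi=\mathrm{diag}_m(\phi),$$
where $A\in\mathbb R^{n\times n}$ is Hurwitz.

**Definition 1.** Let $\mathcal F$ be a set of scalar nonlinearities. A matrix $P\succ0$ is an *$\infty$-certificate* for $\mathcal F$ if $x^TP(Ax+B\Phi(Cx))<0$ for all $x\neq0$ and $\phi\in\mathcal F$. For $1\le\gamma<\infty$, it is a *$\gamma$-certificate* if, in addition,
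$$2x^TP(Ax+B\Phi(Cx))+\|Cx\|^2+\gamma^{-2}\|B^TPx\|^2\le0\qquad(x\in\mathbb R^n,\ \phi\in\mathcal F).\tag{1}$$

Condition (1) is the dissipation inequality for an $L_2$ gain of at most $\gamma$ from a disturbance added to $w$ to the output $z$. Any static multiplier that is valid for $\mathcal F$ and satisfies the IQC stability condition [1, Proposition 1] provides an $\infty$-certificate.

### B. The LMIs and Their Duals

Let $\mathbb{DD}^m$ be the set of real $m\times m$ matrices with $M_{ii}\ge\sum_{j\ne i}|M_{ij}|$ and $M_{ii}\ge\sum_{j\ne i}|M_{ji}|$ for all $i$. Let $\mathbb{DHD}^m$ be the subset with nonpositive off-diagonal entries. After elimination of slack variables, the LMIs of [1] for $\mathrm{slope}[0,1]$ read as follows.

**Primal LMI.** Find $P=P^T$ and $M\in\mathbb{DHD}^m$ such that
$$x^TP(Ax+Bw)+(Cx-w)^TMw<0\qquad\text{for all }(x,w)\ne0.\tag{2}$$

**Dual LMI.** Find a nonzero $H=\begin{bmatrix}H_{11}&H_{12}\\H_{12}^T&H_{22}\end{bmatrix}\succeq0$ and $f,g\in\mathbb R^m_+$ such that, with $Y=H_{12}^TC^T-H_{22}$,
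$$\mathrm{He}\{AH_{11}+BH_{12}^T\}=0,\qquad Y_{ii}=g_i+f_i,\qquad Y_{ij}\le g_i+f_j.\tag{3}$$

The *odd versions*, used for odd $\phi$, have $M\in\mathbb{DD}^m$ in (2) and $|Y_{ij}|\le g_i+f_j$ in (3). In each version, exactly one of the two LMIs is feasible [1].

**Definition 2.** For $1\le\gamma\le\infty$, let $K_m(\gamma)$ be the supremum of all $K$ for which some system $\Sigma$ with $m$ channels, of any order, has a feasible dual LMI and yet has a $\gamma$-certificate for $\mathrm{slope}[-K,K]$.

## III. Main Results for Slope-Restricted Nonlinearities

### A. Dual Solutions of Arbitrary Rank

Factor a solution of (3) of rank $r$ as
$$H=\begin{bmatrix}U\\W\end{bmatrix}\begin{bmatrix}U\\W\end{bmatrix}^T,\qquad U\in\mathbb R^{n\times r},\quad W\in\mathbb R^{m\times r},\quad Z:=CU.$$
Let $z_i^T$ and $w_i^T$ be the rows of $Z$ and $W$, so that $Y_{ij}=\langle w_i,z_j-w_j\rangle$. Put $z_0=w_0=0$ and $g_0=0$, and define the affine functions
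$$\ell_i(\zeta)=\langle w_i,\zeta\rangle-g_i-\tfrac12\|w_i\|^2\qquad(i=0,\dots,m).$$
The next lemma expresses (3) as the interpolation condition for smooth convex functions [12].

**Lemma 1.** *We have $Z\neq0$ and, for $0\le i,j\le m$,*
$$\ell_i(z_i)-\ell_j(z_i)\ge\tfrac12\|w_i-w_j\|^2,\qquad \|w_i-w_j\|\le\|z_i-z_j\|.\tag{4}$$

*Proof.* Subtracting $Y_{ii}$ from $Y_{ji}$ in (3) gives $\langle w_j-w_i,z_i-w_i\rangle\le g_j-g_i$. This also holds when an index is $0$, because $f,g\ge0$. Rearranging gives the first inequality. Adding it to the one with $i$ and $j$ exchanged gives $\langle w_i-w_j,z_i-z_j\rangle\ge\|w_i-w_j\|^2$, which implies the second.

If $Z=0$, then $W=0$ and $\mathrm{He}\{AUU^T\}=0$. Since $A$ is Hurwitz, this forces $U=0$, contradicting $H\ne0$. ∎

### B. Exclusion of Gain Certificates by Sinusoids

**Theorem 1.** *Let $1\le\gamma<\infty$, and let*
$$J=\lceil2\log_2(m\gamma)\rceil+10,\qquad K\ge90J^2\sqrt m .$$
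*If the dual LMI (3) is feasible, then $\Sigma$ has no $\gamma$-certificate for $\{\pm K\sin,\ \pm K(1-\cos)\}$. In particular, $K_m(\gamma)\le90J^2\sqrt m$.*

Equivalently, a $\gamma$-certificate for these four loops forces the existence of a static OZF multiplier for the whole class $\mathrm{slope}[0,1]$.

For measurable $F:\mathbb R^r\to\mathbb R$ of at most linear growth, put $F_\sigma(\zeta)=\mathbb EF(\zeta+\sigma\xi)$. Since $\nabla F_\sigma(\zeta)=\sigma^{-1}\mathbb E[\xi F(\zeta+\sigma\xi)]$, we have
$$\|\nabla F_\sigma(\zeta)\|\le\sigma^{-1}\big(\mathbb EF(\zeta+\sigma\xi)^2\big)^{1/2}.\tag{5}$$
Given $y_1,\dots,y_m\in\mathbb R^r$, put $y_0=-\sum_{i\ge1}y_i$ and $\beta=\sum_{i\ge1}\|y_i\|$, and define
$$\Lambda(F)=\sum_{i=0}^m\langle y_i,\nabla F(z_i)\rangle,\qquad S(\xi)=\sum_{i=0}^m\langle y_i,\xi\rangle e^{\mathrm i\langle z_i,\xi\rangle}.$$

**Lemma 2.** *Suppose that $Q\succeq0$ and $|S(\xi)|\le\xi^TQ\xi$ for all $\xi\in\mathbb R^r$.*

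*(i) Every bounded measurable $F$ satisfies $|\Lambda(F_\sigma)|\le\sqrt{3m}\,\sigma^{-2}\|F\|_\infty\operatorname{tr}Q$.*

*(ii) If (4) holds, all $\|z_i\|\le1$, and $J\ge1$ is an integer with $2^J\ge m$, then*
$$\Big|\sum_{i=1}^m\langle y_i,w_i\rangle\Big|\le61J^2\sqrt m\operatorname{tr}Q+14J2^{-J}\beta .$$

*Proof of (i).* Let $e_\zeta\in L_2(\mathbb R^r)$ be the square root of the Gaussian density with mean $\zeta$ and covariance $\sigma^2I$. Let $\Pi_\zeta$ be the orthogonal projection onto $e_\zeta$. Regarding $F$ as a multiplication operator, we have
$$F_\sigma(\zeta)=\operatorname{tr}(F\Pi_\zeta),\qquad \operatorname{tr}(\Pi_\zeta\Pi_{\zeta'})=e^{-\|\zeta-\zeta'\|^2/(4\sigma^2)}=\mathbb Ee^{\mathrm i\langle\xi,\zeta-\zeta'\rangle/(\sqrt2\sigma)}.$$
Let $T$ be the sum, over $i=0,\dots,m$, of the derivatives of $\Pi_\zeta$ at $z_i$ in the direction $y_i$. Each derivative has rank at most two, so $\operatorname{rank}T\le4m$. Differentiating the two identities gives $\Lambda(F_\sigma)=\operatorname{tr}(FT)$ and
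$$\operatorname{tr}T^2=\mathbb E\Big|S\Big(\frac{\xi}{\sqrt2\sigma}\Big)\Big|^2\le\frac{\mathbb E(\xi^TQ\xi)^2}{4\sigma^4}\le\frac{3(\operatorname{tr}Q)^2}{4\sigma^4}.$$
The trace norm of the self-adjoint operator $T$ is at most $(4m\operatorname{tr}T^2)^{1/2}$. This proves (i).

*Proof of (ii).* Put $\psi=\max_{0\le j\le m}\ell_j$. We apply (i) to $\psi$ one dyadic scale at a time.

Let $R_i(v)$ be the maximum of $0$ and the numbers $\langle w_j-w_i,v\rangle/\|w_j-w_i\|$ with $w_j\ne w_i$. The function $R_i$ is sublinear. By (4),
$$0\le(\psi-\ell_i)(z_i+v)\le\max_{d\ge0}\big(dR_i(v)-\tfrac12d^2\big)=\tfrac12R_i(v)^2.\tag{6}$$
A union bound gives $\Pr(R_i(\xi)^2>s)\le\frac m2e^{-s/2}$ for $s\ge0$. Integrating this bound, we obtain
$$\mathbb E(R_i(\xi)^2-8J)_+^2\le4me^{-4J}\le4\cdot16^{-J},\qquad\big(\mathbb ER_i(\xi)^4\big)^{1/2}\le9J.\tag{7}$$

We first treat the extreme scales. Applying (5) to $\psi-\ell_i$ gives $\|\nabla\psi_\sigma(z_i)-w_i\|\le9J\sigma/2$. Since $\sum_{i\ge0}\|y_i\|\le2\beta$,
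$$\Big|\sum_i\langle y_i,w_i\rangle-\Lambda(\psi_{2^{-J}})\Big|\le9J2^{-J}\beta.\tag{8}$$
Moreover, $\|\nabla\psi\|\le\max_j\|w_j\|\le1$ almost everywhere. Applying (5) to directional derivatives of $\psi$ shows that $\nabla\psi_\sigma$ is $\sigma^{-1}$-Lipschitz. Since $\sum_{i\ge0}y_i=0$,
$$|\Lambda(\psi_{2^J})|\le2^{-J}\beta.\tag{9}$$

Now let $\sigma=2^k$ with $-J\le k<J$. Then $\psi_{2\sigma}-\psi_\sigma=F_\sigma$, where $F=\psi_{\sqrt3\sigma}-\psi$ is nonnegative by convexity. By (6) and (7),
$$F(z_i+\sigma\xi)\le\tfrac12\sigma^2\,\mathbb E_{\xi'}R_i(\xi+\sqrt3\xi')^2\le\sigma^2\big(R_i(\xi)^2+27J\big).$$
Put $\tilde F=\min\{F,35J\sigma^2\}$. Assertion (i), applied to $\tilde F-\frac{35}2J\sigma^2$, gives
$$|\Lambda(\tilde F_\sigma)|\le\tfrac{35}2J\sqrt{3m}\operatorname{tr}Q.$$
The remainder satisfies $0\le(F-\tilde F)(z_i+\sigma\xi)\le\sigma^2(R_i(\xi)^2-8J)_+$. Hence (5) and (7) give $|\Lambda((F-\tilde F)_\sigma)|\le4\sigma4^{-J}\beta$. Summing over the $2J$ scales yields
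$$|\Lambda(\psi_{2^J})-\Lambda(\psi_{2^{-J}})|\le61J^2\sqrt m\operatorname{tr}Q+4\cdot2^{-J}\beta .$$
Together with (8) and (9), this proves (ii). ∎

*Proof of Theorem 1.* By Lemma 1 we may scale the dual solution so that $\|Z\|_F=1$. Suppose that $P$ is a $\gamma$-certificate. Let $y_i^T$ be the rows of $V=2B^TPU$, and put
$$Q_1=-U^T\mathrm{He}\{PA\}U-Z^TZ-\frac{V^TV}{4\gamma^2}.$$
At $x=U\xi$, inequality (1) becomes
$$\sum_{i=1}^m\langle y_i,\xi\rangle\phi(\langle z_i,\xi\rangle)\le\xi^TQ_1\xi .$$
For the four choices of $\phi$, the left-hand side is $\pm K\operatorname{Im}S(\xi)$ or $\mp K\operatorname{Re}S(\xi)$. Thus $Q_1\succeq0$, and Lemma 2 applies with $Q=\sqrt2Q_1/K$.

Put $t=\|V\|_F/(2\gamma)$. We have $\beta\le\sqrt m\|V\|_F$, $J\le2^{J/2}$, $2^{J/2}\ge32m\gamma$ and $61\sqrt2<90$. Lemma 2(ii) therefore gives
$$\sum_i\langle y_i,w_i\rangle\le\operatorname{tr}Q_1+t.$$
On the other hand, the first equation in (3) gives
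$$\sum_i\langle y_i,w_i\rangle=2\operatorname{tr}(U^TPBW)=-\operatorname{tr}(U^T\mathrm{He}\{PA\}U)=\operatorname{tr}Q_1+1+t^2.$$
Hence $1+t^2\le t$, which is impossible. ∎

### C. Extraction of Nonlinearities Without a Gain Bound

**Theorem 2.** *Let $H$ solve (3), and let $K=30m(m+1)$.*

*(i) There are finitely many $x_k\neq0$ and piecewise linear $\phi_k\in\mathrm{slope}[-K,K]$ such that $H=\sum_kh_kh_k^T$, where $h_k=(x_k,\Phi_k(Cx_k))$.*

*(ii) There is no $\infty$-certificate for $\{\phi_k\}$. In particular, $K_m(\infty)\le30m(m+1)$.*

*(iii) If $[A\ \ B]H=0$, then each $x_k$ is a nonzero equilibrium of $\Sigma$ with $\phi=\phi_k$.*

The condition in (iii) is automatic in rank one, where [1] needs no widening. The proof follows the randomization method behind the approximate S-lemma [13], with a fourth-moment argument as in [14].

*Proof of (i).* Call $\xi\in\mathbb R^r$ *good* if
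$$|\langle w_i-w_j,\xi\rangle|\le K|\langle z_i-z_j,\xi\rangle|\qquad(0\le i<j\le m).$$
Fix a pair and put $a=z_i-z_j$ and $b=w_i-w_j$, so that $\|b\|\le\|a\|$. A violation requires $a\ne0$ and means $\langle Ka-b,\xi\rangle\langle Ka+b,\xi\rangle<0$. Its Gaussian probability is the angle between $Ka-b$ and $Ka+b$ divided by $\pi$, which is at most $\frac2\pi\arcsin(1/K)<1/K$. Hence $\xi$ fails to be good with probability less than $1/60$.

The convex cone generated by the matrices $\xi\xi^T$ with $\xi$ good has a compact base, so it is closed. Suppose it does not contain $I_r$. Then some symmetric $\Theta$ has $\operatorname{tr}\Theta<0$ and $\xi^T\Theta\xi\ge0$ for all good $\xi$. The centered variable $X=\xi^T\Theta\xi-\operatorname{tr}\Theta$ satisfies
$$\mathbb EX^2=2\operatorname{tr}\Theta^2>0,\qquad \mathbb EX^4=48\operatorname{tr}\Theta^4+12(\operatorname{tr}\Theta^2)^2\le15(\mathbb EX^2)^2.$$
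Hölder's inequality gives
$$(\mathbb EX^2/15)^{1/2}\le\mathbb E|X|=2\mathbb E(-X)_+\le2\big(\mathbb EX^2\Pr(X<0)\big)^{1/2}.$$
Thus $\Pr(X<0)\ge1/60$. This is a contradiction, since $X>0$ for good $\xi$.

Consequently $I_r=\sum_k\xi_k\xi_k^T$ with good $\xi_k$. The assignment $\langle z_i,\xi_k\rangle\mapsto\langle w_i,\xi_k\rangle$ is well defined, is $K$-Lipschitz, and fixes $0$. Let $\phi_k$ be its piecewise linear interpolant, extended by constants, and put $x_k=U\xi_k$. Then $h_k=(U\xi_k,W\xi_k)$, which gives the decomposition. Terms with $x_k=0$ vanish and can be dropped.

*Proof of (ii).* By (3), $\sum_kx_k^TP(Ax_k+B\Phi_k(Cx_k))=0$ for every symmetric $P$, so the terms cannot all be negative.

*Proof of (iii).* Each $h_k$ lies in the range of $H$, so $Ax_k+B\Phi_k(Cx_k)=0$. ∎

## IV. Main Results for Slope-Restricted and Odd Nonlinearities

**Theorem 3.** *Let $H$ solve the odd version of (3), and replace $m$ by $2m$ in the formulas for $J$ and $K$.*

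*(i) With $\gamma$ and $K$ as in Theorem 1, there is no $\gamma$-certificate for $\{\pm K\sin\}$.*

*(ii) Theorem 2's decomposition, its exclusion of $\infty$-certificates, and its assertion (iii) hold with odd $\phi_k$.*

*Proof.* Let $\hat\Sigma$ be the system with $2m$ channels and matrices
$$A,\qquad\hat B=\tfrac12\begin{bmatrix}B&-B\end{bmatrix},\qquad\hat C=\begin{bmatrix}C\\-C\end{bmatrix}.$$
Closing $\hat\Sigma$ with $\phi$ gives the same vector field as closing $\Sigma$ with the odd part of $\phi$. Keep $U$, stack $W$ on $-W$, and duplicate $f$ and $g$. Then $\hat Y=\begin{bmatrix}Y&-Y\\-Y&Y\end{bmatrix}$, and we obtain a solution of (3) for $\hat\Sigma$.

A $\gamma$-certificate of $\Sigma$ for $\{\pm K\sin\}$ is also one for $\phi=0$, by averaging. Since $\|\hat B^TPx\|\le\|B^TPx\|$, it is then a $\gamma$-certificate of $\hat\Sigma$ for all four functions in Theorem 1. This proves (i).

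For (ii), apply Theorem 2 to $\hat\Sigma$ and map $(x,w_+,w_-)$ to $(x,(w_+-w_-)/2)$. This recovers $H$ and replaces each $\phi_k$ by its odd part. ∎

## V. Examples and Lower Bounds

**Theorem 4.** *There is an absolute constant $\delta>0$ such that, for all sufficiently large $m$, each of the following properties holds for some system $\Sigma$ with $m$ channels.*

*(i) $n=2$, and $\Sigma$ has an $\infty$-certificate for $\mathrm{slope}[-K,K]$ with $K\gtrsim\sqrt m$.*

*(ii) $n\lesssim\log m$, and $\Sigma$ has a $\gamma$-certificate for $\mathrm{slope}[-K,K]$ with $\gamma\lesssim\log m$ and $K\gtrsim\sqrt m/\log^2m$.*

*(iii) $n\lesssim\log m$, and $\Sigma$ has an $\infty$-certificate for $\mathrm{slope}[-K,K]$ with $K\ge m^{1/2+\delta}$.*

*In each case, both versions of (3) have a solution $H$ of rank $n$ with $[A\ \ B]H=0$.*

Theorems 1 and 4(ii) give the square-root law. For an absolute constant $c_0$ and all large $m$,
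$$\frac{\sqrt m}{\log^2m}\lesssim K_m(\gamma)\lesssim\sqrt m\,\log^2(m\gamma)\qquad(c_0\log m\le\gamma<\infty).$$
By Theorem 4(iii), the dependence on $\gamma$ cannot be removed.

### A. Concrete Construction of Systems

For $c_1,\dots,c_m\in\mathbb R^n$ and $\lambda_1,\dots,\lambda_m\in\mathbb R$, define
$$\Gamma(x,\phi)=\sum_i\lambda_i\langle c_i,x\rangle\phi(\langle c_i,x\rangle).$$

**Lemma 3.** *Suppose that $|\Gamma(x,\phi)|\le\eta$ for all unit $x$ and all $\phi\in\mathrm{slope}[-1,1]$. Let $\Psi:\mathbb R^n\to\mathbb R$ be even, with $\Psi(0)=0$ and a $1$-Lipschitz gradient. Suppose that $\Xi=\sum_i\lambda_ic_i\nabla\Psi(c_i)^T$ is symmetric and $\Xi\succeq aI$, where $a\ge2\eta>0$.*

*Let $C$ and $W$ have rows $c_i^T$ and $w_i^T=\frac12(c_i+\nabla\Psi(c_i))^T$, and put $B=C^T\mathrm{diag}(\lambda_i)$ and $A=-BW$. Then $A$ is Hurwitz, and*
$$x^T(Ax+B\Phi(Cx))\le-\frac a4\|x\|^2\qquad\text{for }\phi\in\mathrm{slope}[-K,K],\quad K=\frac a{4\eta}-\frac12.\tag{10}$$
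*Moreover, $U=I_n$ and $W$ define a solution $H$ of both versions of (3), with $[A\ \ B]H=0$.*

*Proof.* The class $\mathrm{slope}[-1,1]$ is invariant under $\phi\mapsto\phi(\rho\,\cdot)/\rho$, so $|\Gamma(x,\phi)|\le\eta\|x\|^2$ on it. The left-hand side of (10) equals $\Gamma(x,\phi-\frac12\mathrm{id})-\frac12x^T\Xi x$. This proves (10), and the case $\phi=0$ shows that $A$ is Hurwitz.

The function $\psi=\frac14\|\cdot\|^2+\frac12\Psi$ is even and convex, its gradient is $1$-Lipschitz, and $\nabla\psi(c_i)=w_i$. By [15, Theorem 2.1.5],
$$\psi(v)\ge\psi(u)+\langle\nabla\psi(u),v-u\rangle+\tfrac12\|\nabla\psi(v)-\nabla\psi(u)\|^2 .$$
Put $f_i=\psi(c_i)-\frac12\|w_i\|^2$ and $g_i=\langle w_i,c_i\rangle-\psi(c_i)-\frac12\|w_i\|^2$, so that $Y_{ii}=g_i+f_i$. The choices $(u,v)=(0,c_i)$, $(c_i,0)$ and $(c_i,\pm c_j)$ give $f_i\ge0$, $g_i\ge0$ and $|Y_{ij}|\le g_i+f_j$. Finally, $AU+BW=0$. ∎

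*Remark.* Dynamic OZF multipliers do not help with these systems. The transfer matrix $G$ of the plant satisfies $G(0)W=C$, so $\operatorname{tr}(W^T(G(0)-I)^TMW)=\operatorname{tr}(MY)\ge0$ for all $M\in\mathbb{DD}^m$. The frequency-domain inequality for $\mathrm{slope}[0,1]$ therefore fails for every multiplier whose value at frequency zero lies in $\mathbb{DD}^m$.

Each construction below gives a sequence of values of $m$ with bounded consecutive ratios. The remaining values are reached by adding channels with $c_i=0$ and $\lambda_i=0$.

### B. An Example with Two States

The idea is that averaging over many dilations makes the odd part of a scalar nonlinearity nearly linear, but leaves a homogeneous vector field unchanged.

*Proof of Theorem 4(i).* Let $v_b=(\cos\frac{b\pi}4,\sin\frac{b\pi}4)$ for $b=0,\dots,3$, and let $\rho_k=e^{k/\sqrt p}$ for $k=1,\dots,p$. Take the $m=8p$ channels
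$$c=\pm\rho_kv_b,\qquad\lambda=\frac{(-1)^b}{2p\rho_k^2}.$$
In polar coordinates, let $\Psi=\frac1{14}\rho^2\cos4\vartheta$. Away from the origin its Hessian has eigenvalues
$$\tfrac1{14}\Big(-6\cos4\vartheta\pm\sqrt{64\cos^24\vartheta+16\sin^24\vartheta}\Big)\in[-1,1].$$
Since $\nabla\Psi(\rho v_b)=(-1)^b\rho v_b/7$, we get $\Xi=\frac27I$.

For $\phi\in\mathrm{slope}[-1,1]$, put
$$q(\tau)=\frac{\phi(e^\tau)-\phi(-e^\tau)}{2e^\tau},\qquad\bar q(\tau)=\frac1p\sum_{k=1}^pq(\tau+k/\sqrt p).$$
Then $|q|\le1$ and $q$ is $2$-Lipschitz. A shift by $1/\sqrt p$ changes $\bar q$ by at most $2/p$, because the sum telescopes. Hence $|\bar q(\tau)-\bar q(0)|\le2(1+|\tau|)/\sqrt p$.

For unit $x$, the numbers $t_b=|\langle v_b,x\rangle|\le1$ satisfy $\sum_b(-1)^bt_b^2=0$ and $\sum_bt_b^2=2$. Omitting terms with $t_b=0$, we obtain
$$|\Gamma(x,\phi)|=\Big|\sum_b(-1)^bt_b^2\,\bar q(\log t_b)\Big|\le\frac2{\sqrt p}\sum_bt_b^2(1+|\log t_b|)\le\frac6{\sqrt p}.$$
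For large $p$, Lemma 3 applies with $K=\sqrt p/84-1/2$. ∎

### C. An Example with Logarithmic Gain

Let $n\ge6$ and $N=2^{n-1}$, and let $s$ range over the $N$ vectors in $\{\pm1\}^n$ with $s_1=1$. We use a variant of the Golay-Rudin-Shapiro signs [16]:
$$\epsilon_s=s_2s_3s_4\,(-1)^{\#\{l\ge6\,:\ s_{l-1}=s_l=-1\}}.$$
They satisfy
$$\sum_sss^T=NI,\qquad\sum_s\epsilon_sss^T=0,\qquad\Big|\sum_s\epsilon_se^{\mathrm i\langle s,\omega\rangle}\Big|\le4\sqrt N\quad(\omega\in\mathbb R^n).\tag{11}$$
The second identity holds because each entry of $ss^T$ omits one of $s_2,s_3,s_4$. In the last sum, these three variables contribute a factor of modulus at most $8$. The sum over $s_5,\dots,s_n$ is $\mathbf1^TT\mathbf1$, where $T$ is a product of diagonal unitaries and $n-5$ copies of $\begin{bmatrix}1&1\\1&-1\end{bmatrix}$. Its modulus is at most $2\cdot2^{(n-5)/2}=\sqrt N/2$.

Let $b$ be $\ell$-Lipschitz on $[-\sqrt n,\sqrt n]$ with $b(0)=0$, and extend it by reflection to period $4\sqrt n$. Parseval's identity for $b'$ and the Cauchy-Schwarz inequality give
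$$b(t)=\sum_kb_ke^{\mathrm i\omega_kt},\qquad\sum_k|b_k|\le3\ell\sqrt n.\tag{12}$$
For unit $x$, write $t_s=\langle s,x\rangle$. By (11) and (12),
$$\Big|\frac1N\sum_s\epsilon_sb(t_s)\Big|\le12\ell\sqrt{n/N}.\tag{13}$$

Fix a smooth $\chi:\mathbb R\to\mathbb R$ that equals $1$ near $0$ and vanishes on $[1/2,\infty)$. Define $\Psi(0)=0$ and
$$\Psi(\zeta)=\frac\alpha2\|\zeta\|^2\sum_{s,\pm}\epsilon_s\,\chi\bigg(\Big\|\sqrt n\frac\zeta{\|\zeta\|}\pm s\Big\|^2\bigg).$$
The points $\pm s$ are at mutual distance at least $2$, so at most one term is active at each $\zeta$. By the chain rule, the Hessian has operator norm $\lesssim\alpha n$. We take $\alpha$ to be a small absolute constant times $1/n$. Then $\nabla\Psi$ is $1$-Lipschitz, and
$$\nabla\Psi(\rho s)=\alpha\epsilon_s\rho s\qquad(\rho\in\mathbb R).\tag{14}$$

*Proof of Theorem 4(ii).* Take the $N$ channels $c=s$, $\lambda=\epsilon_s/N$. Then $\Xi=\alpha I$, and (13) with $b(t)=t\phi(t)$ gives $\eta=24n/\sqrt N$. For large $n$, Lemma 3 yields $K\gtrsim\sqrt N/n^2$. Here $C^TC=NI$ and $BB^T=I/N$. By (10), the matrix $P=(4N/\alpha)I$ satisfies (1) with $\gamma=4/\alpha\lesssim n$. ∎

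### D. An Example Beyond the Square Root

We combine the two preceding constructions, and shift the dilations randomly so that their discretization errors cancel.

*Proof of Theorem 4(iii).*

*Step 1: Random shifts.* Let $\vartheta_l(a,b)$, for $2\le l\le n$ and $a,b\in\{\pm1\}$, be independent and uniform on $[0,1)$. Put
$$\theta_s=\sum_{l=2}^n\vartheta_l(s_{l-1},s_l)\bmod1.$$
These variables are uniform. They are pairwise independent, since for $s\ne s'$ some summand occurs in $\theta_s$ but not in $\theta_{s'}$. We claim that, for an absolute constant $\kappa\in(0,1/2]$,
$$\mathbb E\Big|\frac1N\sum_s\epsilon_se^{\mathrm i\langle s,\omega\rangle}e^{2\pi\mathrm ij\theta_s}\Big|\lesssim N^{-1/2-\kappa}\qquad(\omega\in\mathbb R^n,\ j\in\mathbb Z\setminus\{0\}).\tag{15}$$

Up to a common phase, each summand is a product of unimodular factors depending on the pairs $(s_{l-1},s_l)$. The modulus of the sum is therefore distributed as $|(1,0)T_2\cdots T_n\mathbf1|$, where all entries of the $2\times2$ matrices $T_l$ are independent and uniform on the unit circle.

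For a unit vector $v\in\mathbb C^2$, we have $\mathbb E\|T_2T_3v\|^2=4$. The norm is continuous in the entries, and it vanishes when $T_3$ has equal rows and both rows of $T_2$ are $(1,-1)$. It is thus not almost surely constant, so $\mathbb E\|T_2T_3v\|<2$. By compactness, this expectation is at most $2^{1-2\kappa}$ for all unit $v$ and a suitable $\kappa$. Iterating over consecutive pairs of matrices proves (15).

*Step 2: The channels.* Put $J=N^3$, $R=\lceil N^{3-\kappa/5}\rceil$, and $u_i(\theta)=1+(i+\theta)/R$ for $0\le i<R$. Let $\theta^0,\dots,\theta^{J-1}$ be independent copies of the family $(\theta_s)$. For each $k$, $s$ and $i$, take the two channels
$$c=\pm\frac{s}{2^ku},\qquad\lambda=\frac{4^ku\,\epsilon_s}{2NJR},\qquad u=u_i(\theta^k_s).$$
Then $m=2NJR\le4N^{7-\kappa/5}$. By (14) and $u\le2$, we have $\Xi\succeq\frac\alpha2I$.

Only the odd part of $\phi$ contributes to $\Gamma$. So let $\phi\in\mathrm{slope}[-1,1]$ be odd, and put $\phi_k(t)=2^k\phi(2^{-k}t)$. For unit $x$,
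$$\Gamma(x,\phi)=\frac1J\sum_{k=0}^{J-1}\frac1N\sum_s\epsilon_st_s\cdot\frac1R\sum_{i=0}^{R-1}\phi_k\big(t_s/u_i(\theta_s^k)\big).$$

*Step 3: The continuous part.* Let $\Gamma_0$ be this expression with the innermost average replaced by $\int_1^2\phi_k(t_s/u)\,du$. With $q(v)=\phi(v)/v$, we have
$$\sum_kt\int_1^2\phi_k(t/u)\,du=t^2\int_{2^{-J}|t|}^{|t|}q(v)\frac{dv}v=t^2\int_{2^{-J}}^1q(v)\frac{dv}v+b(t),$$
where
$$b(t)=t^2\int_1^{|t|}\big(q(v)-q(2^{-J}v)\big)\frac{dv}v,\qquad b(0)=0.$$
The multiple of $t^2$ contributes nothing, by (11). Also $|b'(t)|\le4|t|\,\big|\log|t|\big|+2|t|\lesssim n$ on $[-\sqrt n,\sqrt n]$. Hence (13) gives
$$|\Gamma_0|\lesssim n^{3/2}/(J\sqrt N)=n^{3/2}N^{-7/2}.\tag{16}$$

*Step 4: The mean discretization error.* We have $|\Gamma-\Gamma_0|\le J^{-1}\sum_k\mathcal E(x,\theta^k)$, where
$$\mathcal E(x,\theta)=\sup_\phi\bigg|\frac1N\sum_s\epsilon_st_s\Big(\frac1R\sum_i\phi\big(t_s/u_i(\theta_s)\big)-\int_1^2\phi(t_s/u)\,du\Big)\bigg|$$
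and the supremum is over odd $\phi\in\mathrm{slope}[-1,1]$. For $u\in[1,2]$ and a scalar $\theta\in[0,1)$, define
$$\Delta(u,\theta)=\#\{i:u_i(\theta)<u\}-R(u-1)=\sum_{j\ne0}\frac{e^{2\pi\mathrm ijRu}-1}{2\pi\mathrm ij}\,e^{-2\pi\mathrm ij\theta},$$
where the Fourier series converges in $L_2(d\theta)$. Put $\Delta=0$ for $u\notin[1,2]$. Integration by parts and the substitution $v=t_s/u$ give
$$R\,\mathcal E(x,\theta)\le\int_{-\sqrt n}^{\sqrt n}\Big|\frac1N\sum_s\epsilon_s|t_s|\,\Delta(t_s/v,\theta_s)\Big|\,dv.\tag{17}$$

Let $L=N^{2\kappa/5}$ and $\chi_L(u)=\min\{1,L\operatorname{dist}(u,\mathbb R\setminus[1,2])\}$. Split $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ is $\chi_L(u)$ times the part of the series with $|j|\le L$.

For each $v\ne0$, the function $t\mapsto|t|\chi_L(t/v)$ is $3L$-Lipschitz. Expand it by (12) and apply (15) to each term. The expected contribution of $\Delta_1$ to (17) is then $\lesssim nL^2N^{-1/2-\kappa}$.

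The function $\Delta_2$ has mean zero in $\theta$, and $\int_1^2\int_0^1|\Delta_2|^2\,d\theta\,du\lesssim1/L$. By pairwise independence,
$$\mathbb E\int\Big|\frac1N\sum_s\epsilon_s|t_s|\Delta_2(t_s/v,\theta_s)\Big|^2dv\lesssim\frac1{N^2L}\sum_s|t_s|^3\le\frac{n^{3/2}}{NL}.$$
By Cauchy-Schwarz, its expected contribution to (17) is $\lesssim n/\sqrt{NL}$. Altogether,
$$\mathbb E\,\mathcal E(x,\theta)\lesssim nN^{-1/2-\kappa/5}/R\le nN^{-7/2}.$$

*Step 5: Uniformity in $x$.* Since $|\Delta|\le1$ and $\Delta$ vanishes outside $[1,2]$, (17) gives $0\le\mathcal E\le n/R$. By its definition, $\mathcal E$ is $4n$-Lipschitz in $x$ on the unit sphere. Choose an $N^{-4}$-net of the sphere with at most $(3N^4)^n=e^{O(n^2)}$ points.

By Hoeffding's inequality, at each net point the average $J^{-1}\sum_k\mathcal E(x,\theta^k)$ exceeds its mean by more than $n/(RN)$ with probability at most $e^{-2J/N^2}=e^{-2N}$. For large $n$, some choice of the shifts avoids all these events. Since $n/(RN)\le nN^{-7/2}$, this choice and (16) give $\eta\lesssim n^{3/2}N^{-7/2}$.

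Lemma 3 now yields $K\gtrsim n^{-5/2}N^{7/2}$, while $m\le4N^{7-\kappa/5}$. Any $\delta>0$ with $\frac12+\delta<\frac{7/2}{7-\kappa/5}$ proves the assertion. ∎

## VI. Conclusions

For stable, strictly proper plants, we measured what a dual solution of arbitrary rank implies about quadratic certificates. For gains between $c_0\log m$ and $\exp(m^{o(1)})$, the necessary and sufficient two-sided widening of the slope interval is $m^{1/2+o(1)}$, and sinusoidal nonlinearities attain this order. Thus no analogue of the constant $\pi/2$ exists for repeated nonlinearities. Without a gain bound we proved only $m^{1/2+\delta}\le K_m(\infty)\le30m(m+1)$ for large $m$. The exact order in that case, and the extension to plants with direct feedthrough, remain open.
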